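# How Long Can a Frozen Network Pass for a Re-Sampled One? Detection Thresholds for SBM Graphon Games

Claude

*Autonomous unpublished manuscript*

## Abstract

In the Graphon Game with Re-Sampling (GGR-S) of Huo et al. (2023), $N$ agents interact through a hidden graph drawn afresh from a Stochastic Block Model (SBM) at every step. We ask when the agents' trajectories can reveal whether this re-sampling takes place. Suppose that each edge variable is instead kept with probability $\theta$ per step, so that $\theta=1$ gives a frozen graph. For noisy Lipschitz dynamics and arbitrary history-dependent strategies, we show that the joint record of all agents over $T$ steps is within $O\big(\sqrt{T\min\{T,(1-\theta)^{-1}\}/N}\big)$ of GGR-S in total variation. For smooth contractive games under stationary policies, we find the exact limit of this distance and a test that attains it. A frozen graph becomes visible at $T\asymp\sqrt N$ when an explicit constant $\kappa$ is positive. When $\kappa=0$ but agents still respond to their neighbors to first order, the threshold moves to $T\asymp N$.

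## 1 Introduction

**Motivating Example.** A health authority keeps a daily record of $N$ people: who is sick, and who wears a mask. It does not see who meets whom. One modeler assumes that contacts are drawn anew each morning. Another assumes that they were drawn once, from the same distribution, and never change. Both arrive at the same mean-field game. *How long must the record be before it can tell which modeler is right?*

The first assumption defines the GGR-S model of Huo et al. (2023). Building on Yardim et al. (2023), they learn the equilibrium of a Multi-Population Mean-Field Game (MP-MFG) from a single GGR-S trajectory, to error $\epsilon+O(N^{-1/2})$ in $\tilde O(\epsilon^{-2})$ steps when the populations have comparable sizes. They propose re-sampling as a realistic model of data collection, but do not ask whether the data could confirm it.

Mean-field theory does not settle this question. Bhamidi et al. (2019) and Bayraktar and Wu (2021) prove laws of large numbers and central limit theorems on time-varying random graphs, for empirical measures over a fixed horizon. Lacker et al. (2024) compare diffusions on a given graph with independent particles in relative entropy. For the whole system on a dense graph, that entropy is already of order one at a fixed horizon. Passing through the independent limit therefore cannot show that our two records are close.

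The closest work is statistical. Delattre and Fournier (2016), for Hawkes processes, and Chevallier et al. (2024), for linearly interacting binary chains, estimate the density of a hidden frozen Erdős–Rényi graph. Their rates contain the term $\sqrt N/T$, which comes from measuring the spread of the degrees. The scale $\sqrt N$ and its explanation are thus due to them. They support its optimality through simplified models, and Chevallier et al. leave a lower bound in the interacting model open. Braunsteins et al. (2026) estimate the density of a hidden re-sampled graph of fixed size. None of these works compares the laws of the data under the two graph dynamics.

We make that comparison directly, by making the edges persistent one at a time and differentiating, as in Russo's formula (Russo, 1981). The derivative is a martingale that is computed by a short recursion on each edge.

This gives three results. I. *Indistinguishability*: no learning algorithm can tell a frozen graph from a re-sampled one in $o(\sqrt N)$ steps, even if it observes and controls every agent. No contraction or mixing is needed, and the two games share their approximate equilibria in history-dependent strategies. II. *The Critical Window*: for smooth contractive games we compute the limiting total variation distance and give an optimal test. Contacts with a long lifetime $\tau$ become visible after order $\max\{\sqrt N,N/\tau\}$ steps. III. *A Second Threshold*: the exception to II is the class of games that are insensitive to degrees. There a frozen graph stays hidden for order $N$ steps, and this is sharp unless the first-order response vanishes altogether.

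## 2 Graphon Game with Persistent Contacts

We first add a persistence parameter to GGR-S, and then define the single-agent quantities that appear in the results.

**Notations.** The sets $\mathcal S,\mathcal A,\mathcal Y$ of states, actions and outcomes are finite. An outcome consists of the next state and the observed reward. We write $x=(s,a)$, let $\delta_s\in\mathbb R^{\mathcal S}$ be the unit vector at $s$, and set $\mathcal Z=\{z\in\mathbb R_+^{\mathcal S}:|z|_1\le1\}$. The Euclidean norm is $|\cdot|$, the $L^q$ norm is $\|\cdot\|_q$, and $\Phi$ is the standard normal distribution function.

There are $K$ populations of sizes $N_k=\alpha_kN$, with $\alpha_k>0$ fixed. Agent $i$ belongs to population $k(i)$ and has weight $w_i=1/(KN_{k(i)})$. The SBM has probabilities $p_{kl}=p_{lk}\in(0,1)$ and variances $\sigma_{kl}^2=p_{kl}(1-p_{kl})$, written $p_e,\sigma_e^2$ for a pair $e=\{i,j\}$. Constants $C$ may depend on the fixed data of the game and on $q$, but never on $N$, $T$, $\theta$ or the initial states.

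### 2.1 The Model

**Definition 2.1 (Persistent SBM).** Let $\theta\in[0,1]$. Independently for each pair $e$ of distinct agents, draw $A_1^e\sim\mathrm{Ber}(p_e)$. At each later step, keep the previous value with probability $\theta$, and otherwise redraw it from $\mathrm{Ber}(p_e)$. Set $A_t^{ii}=0$.

**Definition 2.2 (Game and Record).** The initial states are arbitrary and fixed. At step $t$, the actions are chosen by any randomized rule that depends only on the states, actions and outcomes so far. Given these and the graphs, the outcomes are independent, with
$$y_t^i\sim P(\cdot\mid x_t^i,Z_t^i),\qquad Z_t^i=Z_t^i(A_t),\qquad Z_t^i(\tilde A):=\sum_jw_j\tilde A^{ij}\delta_{s_t^j}.$$
The *record* is $(x_t^i,y_t^i)_{i\le N,\,t\le T}$. We write $D_N(T,\theta)$ for the total variation distance between its laws under persistence $\theta$ and persistence $0$.

The case $\theta=0$ is GGR-S, and $Z_t^i$ is its empirical neighbor impact. Every $A_t$ has the SBM law, whatever $\theta$ is. The smallest sum of error probabilities of a test between the two models is $1-D_N$.

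**Assumption 1 (Noisy Lipschitz Outcomes).** The kernel $P$ is Lipschitz in $z\in\mathcal Z$. For each $(x,y)$, the function $P(y\mid x,\cdot)$ is either identically zero or bounded away from zero.

This covers rewards observed with noise, and rewards that do not depend on the impact. In particular, it covers the epidemic model in the experiments of Huo et al. It excludes exact observation of the impact. Some such restriction is necessary: $|Z_t^i|_1$ is constant in time on a frozen graph, so exact observations would decide the question in two steps.

### 2.2 The Mean-Field Agent

The next assumption is used only in Sections 3.2 and 3.3. Let $P_{\mathcal S}$ be the next-state marginal of $P$.

**Assumption 2 (Smooth Contractive Game).** Population $k$ follows a fixed stationary policy $\pi^k$, with independent randomization across agents. The kernel $P$ is twice continuously differentiable in $z$, and
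$$|P_{\mathcal S}(\cdot\mid x,z)-P_{\mathcal S}(\cdot\mid x',z')|_1\le2\beta\,\mathbf 1\{x\ne x'\}+p_\mu|z-z'|_1,\qquad\beta+p_\mu<1.$$
Each component of the stable mean-field ensemble $(\mu^k)$ has full support.

The displayed condition follows from the condition $L_{pop}<1$ of Huo et al., imposed on $\mathcal Z$. It makes the population update a contraction, so $(\mu^k)$ exists and is unique. Put $z^k=K^{-1}\sum_lp_{kl}\mu^l$.

**Definition 2.3 (Mean-Field Agent).** A mean-field agent of population $k$ is the stationary chain $(\bar x_t,\bar y_t)$ with $\bar s_1\sim\mu^k$, policy $\pi^k$ and constant impact $z^k$. Its expectation is $\mathbb E^k$. Define the score and the information matrices by
$$U_k(x,y)=\nabla_z\log P(y\mid x,z^k),\qquad\bar U_t=U_k(\bar x_t,\bar y_t),$$
$$J_k(x)=\sum_yP(y\mid x,z^k)\,U_k(x,y)U_k(x,y)^\top,\qquad J_k=\mathbb E^kJ_k(\bar x_1),$$
with $U_k=0$ on impossible outcomes. For $h\ge1$, define the correlation and response matrices by
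$$\Sigma_h^k=\sum_l\frac{\sigma_{kl}^2}{K^2\alpha_l}\,\mathbb E^l\big[\delta_{\bar s_{1+h}}\delta_{\bar s_1}^\top\big],\qquad R_h^k=\sum_l\frac{\sigma_{kl}^2}{K^2\alpha_k}\,\mathbb E^l\big[\delta_{\bar s_{1+h}}\bar U_1^\top\big].$$

The chain forgets its past at rate $\beta$, and $\bar U_1$ has mean zero. Hence, geometrically fast,
$$R_h^k\to0,\qquad\Sigma_h^k\to\Sigma_\infty^k=\sum_l\frac{\sigma_{kl}^2}{K^2\alpha_l}\,\mu^l(\mu^l)^\top.$$
The *degree sensitivity* of the game is the number $\kappa\ge0$ given by
$$\kappa^2=\sum_k\alpha_k\operatorname{tr}\big[(\Sigma_\infty^kJ_k)^2\big].$$
Both matrices are positive semidefinite, so $\kappa=0$ exactly when $J_k\mu^l=0$ for all $k,l$. This says that a few extra typical neighbors, from any population, have no first-order effect on an agent.

## 3 Detecting Re-Sampling

Persistence enters the results through
$$m_t=\sum_{h=1}^{t-1}\theta^{2h},\qquad\Lambda=\sum_{t=1}^Tm_t.$$
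For a frozen graph, $\Lambda=\binom T2$. In general $\Lambda\le T\min\{T,(1-\theta)^{-1}\}$, and the two sides have the same order when $\theta\ge\frac12$ and $T\ge2$.

### 3.1 Indistinguishability under Arbitrary Strategies

**Theorem 3.1 (Indistinguishability).** Under Assumption 1, there is a constant $C$ such that for every action rule, every $\theta\in[0,1]$ and every $T\le N^2$,
$$D_N(T,\theta)\le C\sqrt{\Lambda/N}.$$

*Proof:* Appendix A.

The proof does not use the block structure, so the bound holds for any edge probabilities and any weights $w_j=O(1/N)$ of total at most one. A probability guarantee for an $o(\sqrt N)$-step algorithm in GGR-S therefore holds, up to $o(1)$, on a frozen graph, and conversely. Equilibria transfer as well.

**Corollary 3.2 (Common Approximate Equilibria).** Suppose that Assumption 1 holds, rewards lie in $[0,1]$, and agent $i$ has payoff $(1-\gamma)\mathbb E\sum_t\gamma^{t-1}r_t^i$. Allow strategies to depend on the past record of all agents. Then every $\epsilon$-Nash equilibrium of GGR-S is an $\big(\epsilon+\frac{C}{(1-\gamma)\sqrt N}\big)$-Nash equilibrium under any persistence $\theta$, and conversely.

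*Proof:* Appendix A.

### 3.2 The Critical Window

To see that Theorem 3.1 is sharp, we use each agent's past to predict its next score.

**Definition 3.3 (Persistence Statistic).** For an agent $i$ in population $k$, let $U_t^i=U_k(x_t^i,y_t^i)$ and
$$\hat M_t^i=\frac1N\sum_{u<t}\theta^{t-u}\big(\Sigma_{t-u}^kU_u^i+R_{t-u}^k\delta_{s_u^i}\big),\qquad b_t^i(\tilde A)=\sum_yP\big(y\mid x_t^i,Z_t^i(\tilde A)\big)U_k(x_t^i,y).$$
Let $\hat b_t^i$ be the average of $b_t^i(\tilde A)$ over an SBM sample $\tilde A$, with the states and actions held fixed. Set
$$\hat S=\sum_{t\le T}\sum_i\langle U_t^i-\hat b_t^i,\hat M_t^i\rangle,\qquad v_N=\sum_kN_k\sum_{t\le T}\mathbb E^k\langle\bar U_t,\bar M_t\rangle^2,$$
where $\bar M_t$ is the formula for $\hat M_t^i$ applied to a mean-field agent.

The $\Sigma$ term is a dynamic form of the classical score test for overdispersion (Cox, 1983). The $R$ term is an Onsager-type echo: an agent influences neighbors who are still its neighbors later.

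**Theorem 3.4 (Gaussian Limit).** Under Assumptions 1 and 2, let $T$ and $\theta$ depend on $N$ with $T+\Lambda=O(N)$. Then
$$D_N(T,\theta)=2\Phi\big(\sqrt{v_N}/2\big)-1+o(1).$$
If $v_N\to v>0$, then $\hat S\Rightarrow\mathcal N(0,v)$ under GGR-S and $\hat S\Rightarrow\mathcal N(v,v)$ under persistence $\theta$. In particular, the test $\hat S>v/2$ is asymptotically optimal.

*Proof:* Appendix C.

For long-lived contacts, only the degree sensitivity matters.

**Corollary 3.5 (Long-Lived Contacts).** Under Assumptions 1 and 2, suppose that $\kappa>0$ and $\theta\to1$. Then, for every sequence of horizons,
$$D_N(T,\theta)=2\Phi\Big(\frac\kappa2\sqrt{\Lambda/N}\Big)-1+o(1).$$
For a frozen graph with $T/\sqrt N\to c\in[0,\infty]$, the limit is $2\Phi(\kappa c/\sqrt8)-1$.

*Proof:* Appendix C.

For example, take one population with edge probability $p$. Let a healthy agent fall sick with probability $\phi(z(\mathrm{sick}))$ and a sick agent recover with constant probability, subject to Assumptions 1 and 2. If $\mu_S$ is the stable fraction of sick agents, then
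$$\kappa=p(1-p)\,\mu_S^2(1-\mu_S)\,\frac{\phi'(p\mu_S)^2}{\phi(p\mu_S)\,(1-\phi(p\mu_S))}.$$

### 3.3 Degree-Blind Games

Suppose instead that, near $z^1$, infection depends on the *fraction* $z(\mathrm{sick})/|z|_1$ of neighbors who are sick. The kernel is then constant in the direction $z^1=p\mu^1$, so $\kappa=0$. This change squares the detection time.

**Theorem 3.6 (Second Threshold).** Under Assumptions 1 and 2, suppose that $\kappa=0$.

1. For all $T$ and $\theta$, $D_N(T,\theta)\le C\sqrt{T/N}$.
2. If $J_k\ne0$ for some $k$ and $T/N\to\infty$, then $D_N(T,1)\to1$.

*Proof:* Appendix D.

The test in part 2 checks whether the same pairs of agents are correlated in two separate time windows.

## 4 Discussion

Over short horizons, re-sampling can be assumed at no cost. The joint law of all trajectories is asymptotically unchanged, and so are the approximate equilibria when $(1-\gamma)^{-1}=o(\sqrt N)$. Over longer horizons it becomes a testable hypothesis, and the time needed to test it depends on whether agents respond to the number of their contacts.

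Some cases remain open. If every $J_k$ vanishes, Theorem 3.6 gives only a lower bound on the detection time. In degree-blind games we find the order of the threshold for a frozen graph, but not the limit at $T\asymp N$. Our tests also use the kernel and the SBM, and a test that does without them would be useful.

## References

- Bayraktar, E. and Wu, R. (2021). Mean field interaction on random graphs with dynamically changing multi-color edges. *Stochastic Process. Appl.* 141.
- Bhamidi, S., Budhiraja, A. and Wu, R. (2019). Weakly interacting particle systems on inhomogeneous random graphs. *Stochastic Process. Appl.* 129.
- Braunsteins, P., Mandjes, M. and Montalescot, F. (2026). Estimating graph dynamics from population observations. arXiv:2603.04671.
- Chevallier, J., Löcherbach, E. and Ost, G. (2024). Inferring the dependence graph density of binary graphical models in high dimension. arXiv:2406.07066.
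- Cox, D. R. (1983). Some remarks on overdispersion. *Biometrika* 70.
- Delattre, S. and Fournier, N. (2016). Statistical inference versus mean field limit for Hawkes processes. *Electron. J. Stat.* 10.
- Huo, P., Peralta, O., Guo, J., Xie, Q. and Minca, A. (2023). Reinforcement learning for SBM graphon games with re-sampling. arXiv:2310.16326.
- Lacker, D., Yeung, L. C. and Zhou, F. (2024). Quantitative propagation of chaos for non-exchangeable diffusions via first-passage percolation. arXiv:2409.08882.
- McLeish, D. L. (1974). Dependent central limit theorems and invariance principles. *Ann. Probab.* 2.
- Rio, E. (2009). Moment inequalities for sums of dependent random variables under projective conditions. *J. Theoret. Probab.* 22.
- Russo, L. (1981). On the critical percolation probabilities. *Z. Wahrsch. Verw. Gebiete* 56.
- Yardim, B., Cayci, S., Geist, M. and He, N. (2023). Policy mirror ascent for efficient and independent learning in mean field games. *ICML*.

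# Supplementary Materials

## A Interpolation Between the Two Models

We use two known results on martingales.

**Lemma A.1 (Rio, 2009).** If $q\ge2$ and $\mathbb E[Y\mid X]=0$, then $\|X+Y\|_q^2\le\|X\|_q^2+(q-1)\|Y\|_q^2$. Hence martingale differences satisfy $\|\sum_tY_t\|_q^2\le(q-1)\sum_t\|Y_t\|_q^2$.

**Lemma A.2 (McLeish, 1974).** Consider an array of martingale differences $Y_t$. If $\max_t|Y_t|$ is bounded in $L^2$ and tends to $0$ in probability, and $\sum_tY_t^2\to v>0$ in probability, then $\sum_tY_t\Rightarrow\mathcal N(0,v)$.

Fix $\theta$, and let $\nu_\theta$ be the law of the path of one edge. For $\lambda\in[0,1]$, let $\mathbb P_\lambda$ be the law of the game when the edge paths are independent with laws $(1-\lambda)\nu_0+\lambda\nu_\theta$. Thus $\mathbb P_0$ is GGR-S and $\mathbb P_1$ has persistence $\theta$. Estimates are uniform in $\lambda$ unless a value is specified.

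Let $\mathcal F_t$ be generated by the record before step $t$ and the states and actions at step $t$. Let $\mathcal H_t$ contain, in addition, the whole graph process. A variable indexed by $t$ is *centered* if it is $\mathcal H_{t+1}$-measurable and has mean zero given $\mathcal H_t$.

**Lemma A.3 (Locality).** Suppose that each $Y_t^e$ is centered and, given $\mathcal H_t$, depends only on the outcomes of the two agents in $e$. Then $\|\sum_eY_t^e\|_2\le N^{3/2}\max_e\|Y_t^e\|_2$.

*Proof.* Terms from disjoint edges are conditionally independent, hence orthogonal. At most $N^3$ ordered pairs of edges intersect. ∎

For $e=\{i,j\}$ and $c\in\{0,1\}$, let $L_t^e(c)$ be the product $P(y_t^i\mid x_t^i,Z_t^i)P(y_t^j\mid x_t^j,Z_t^j)$ computed with $A_t^e$ replaced by $c$. Put
$$d_t^e=\frac{L_t^e(1)-L_t^e(0)}{L_t^e(A_t^e)}.$$
Assumption 1 gives $|d_t^e|\le C/N$. The variable $d_t^e$ is centered, because $L_t^e(0)$ and $L_t^e(1)$ are probability distributions of $(y_t^i,y_t^j)$ with the same support.

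We now suppress $e$. Replacing the path of this edge by $\chi=(\chi_u)$ multiplies the likelihood of $\mathcal F_t$ by
$$\Pi_t(\chi)=\prod_{u<t}\big(1+(\chi_u-A_u)d_u\big)>0.$$
The action probabilities cancel, since they depend only on the record. Define the $\mathcal H_t$-measurable variables
$$F_t=\int\Pi_t\,d\nu_\theta,\qquad G_t=\int(\chi_t-p)\Pi_t\,d\nu_\theta,\qquad X_t=\int\Pi_t\,d(\nu_\theta-\nu_0).$$

**Lemma A.4 (Edge Recursion).** Let $t\le T\le N^2$ and $q\ge2$.

(i) For every event $E$ of the record, $\frac d{d\lambda}\mathbb P_\lambda(E)=\mathbb E_\lambda[\mathbf 1_ES]$, where
$$S=\sum_{t\le T}S_t,\qquad S_t=\sum_ed_t^e\big(G_t^e+(p_e-A_t^e)X_t^e\big).$$

(ii) For each edge,
$$\|G_t\|_q\le\frac{C\sqrt{m_t}}N,\qquad\|X_t\|_q+\Big\|G_t-\sigma^2\sum_{u<t}\theta^{t-u}d_u\Big\|_q\le\frac{C\sqrt{t\,m_t}}{N^2}.$$

(iii) Under $\mathbb P_1$, the variables $A_t^e-p_e$ and $G_t^e$ have the same conditional mean given $\mathcal F_t$ and the paths of all other edges.

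*Proof.* Under $\nu_\theta$, the mean of $\chi_{t+1}-p$ given the past is $\theta(\chi_t-p)$. Also $(\chi_t-p)(\chi_t-A_t)=\sigma^2+(1-p-A_t)(\chi_t-p)$. Therefore $F_1=1$, $G_1=X_1=0$, and
$$\begin{aligned}F_{t+1}&=F_t+d_t\big(G_t+(p-A_t)F_t\big),\\G_{t+1}&=\theta G_t+\theta d_t\big(\sigma^2F_t+(1-p-A_t)G_t\big),\\X_{t+1}&=X_t+d_t\big(G_t+(p-A_t)X_t\big).\end{aligned}$$

For (i), differentiate the product of the edge laws. The term for edge $e$ integrates the likelihood against $\nu_\theta-\nu_0$ in that edge. This integral equals the likelihood at the actual path times $X_{T+1}^e$, whatever the actual path is. The derivative is thus $\sum_e\mathbb E_\lambda[\mathbf 1_EX_{T+1}^e]$, and the third recursion gives the formula for $S$.

For (ii), note that $|G_t|\le F_t$. Lemma A.1 gives $\|F_{t+1}\|_q^2\le(1+C/N^2)\|F_t\|_q^2$. Hence $\|F_t\|_q\le C$, and then $\|F_t-1\|_q\le C\sqrt t/N$. Unrolling the second recursion,
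$$G_t=\sum_{u<t}\theta^{t-u}d_u\big(\sigma^2F_u+(1-p-A_u)G_u\big).$$
Lemma A.1 first gives the bound on $G_t$. The bracket is then within $C\sqrt u/N$ of $\sigma^2$ in $L^q$, which gives the bound on the remainder. The bound on $X_t$ follows from $\|X_{t+1}\|_q^2\le(1+C/N^2)\|X_t\|_q^2+Cm_t/N^4$.

For (iii), write $L(\chi)=\prod_{u<t}L_u(\chi_u)>0$. The conditional law of the path is $L\,d\nu_\theta/\int L\,d\nu_\theta$, and $G_t=L(A)^{-1}\int(\chi_t-p)L\,d\nu_\theta$. Both conditional means equal $\int(\chi_t-p)L\,d\nu_\theta\big/\int L\,d\nu_\theta$. ∎

### A.1 Proof for Theorem 3.1 and Its Corollary

The $S_t$ are centered, and Lemmas A.3 and A.4(ii) give $\|S_t\|_2\le C\sqrt{m_t/N}$. Hence $\|S\|_2^2\le C\Lambda/N$. Integrating Lemma A.4(i) over $\lambda$ proves the theorem.

It follows that $D_N(t,\theta)\le Ct/\sqrt N$ for all $t$, the case $t>N^2$ being trivial. Under any strategy profile, the two payoffs of an agent therefore differ by at most
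$$(1-\gamma)\sum_t\gamma^{t-1}\frac{Ct}{\sqrt N}=\frac C{(1-\gamma)\sqrt N}.$$
Apply this to the equilibrium and to each unilateral deviation. ∎

## B Mean-Field Estimates

From now on Assumption 2 holds. Fix $\rho\in(\beta+p_\mu,1)$ and put $\varepsilon_t=N^{-1/2}+\rho^t$. Let $A'$ be an independent SBM sample, and include it in every $\mathcal H_t$.

For $j$ in population $l$, write $\eta_t^j=\delta_{s_t^j}-\mu^l$. Let $\Gamma_l$ be the linear map that sends $\delta_s$ to the next-state law of a mean-field agent at $s$. It fixes $\mu^l$ and contracts zero-sum vectors by $\beta$ in $|\cdot|_1$. Conditioning on everything before the actions of step $t$ gives
$$\eta_{t+1}^j=\Gamma_l\eta_t^j+\zeta_t^j+\xi_{t+1}^j,\qquad|\zeta_t^j|_1\le p_\mu|Z_t^j-z^l|_1.\tag{1}$$
Here the $\xi_{t+1}^j$ are bounded, and conditionally independent with mean zero. All vectors in (1) have zero sum.

**Lemma B.1 (Impact Bound).** Let $\tilde A$ be any function of the graph process and $A'$ that has the SBM law. Then $\|Z_t^i(\tilde A)-z^{k(i)}\|_q\le C\varepsilon_t$ for all $i$ and $t$.

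*Proof.* Measure vectors by $|\cdot|_1$. Let $\Delta_t$ be the supremum of $\|N_l^{-1}\sum_{k(j)=l}c_j\eta_t^j\|_q$ over $l$ and over weights $c_j\in[0,1]$ that are functions of the graph process and $A'$. With $k=k(i)$,
$$Z_t^i(\tilde A)-z^k=\frac1K\sum_l\Big[\frac1{N_l}\sum_{k(j)=l}\tilde A^{ij}\eta_t^j+\Big(\frac1{N_l}\sum_{k(j)=l}\tilde A^{ij}-p_{kl}\Big)\mu^l\Big].$$
This has norm at most $\Delta_t+CN^{-1/2}$. Inserting that bound in (1), and applying Lemma A.1 to the $\xi$ terms, gives $\Delta_{t+1}\le\rho\Delta_t+CN^{-1/2}$. ∎

**Lemma B.2 (Shadow Agents).** The game can be coupled with mean-field agents $(\bar x_t^i,\bar y_t^i)$, independent of each other and of the graphs, so that
$$\mathbb P_\lambda\big((x_t^i,y_t^i)\ne(\bar x_t^i,\bar y_t^i)\big)\le C\varepsilon_t.$$
Enlarge $\mathcal H_t$ by the history of these shadows through their actions at step $t$. Given $\mathcal H_t$, the pairs $(y_t^i,\bar y_t^i)$ are independent across agents, with marginals $P(\cdot\mid x_t^i,Z_t^i)$ and $P(\cdot\mid\bar x_t^i,z^{k(i)})$.

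*Proof.* Start the shadows independently, and treat the agents independently at each step. If $s_t^i=\bar s_t^i$, use the same action and couple the outcomes maximally. Otherwise draw the actions independently, and couple the outcomes so that the next states are maximally coupled. The shadows have their prescribed product law given the entire past and the graphs, which proves their independence. By Lemma B.1,
$$\mathbb P_\lambda(s_{t+1}^i\ne\bar s_{t+1}^i)\le\beta\,\mathbb P_\lambda(s_t^i\ne\bar s_t^i)+C\varepsilon_t.$$
Since $\beta<\rho$, the states differ with probability at most $C\varepsilon_t$. When they agree, the outcomes differ with conditional probability at most $C|Z_t^i-z^{k(i)}|$. ∎

Let $b_t^i=b_t^i(A_t)$. Then $\tilde U_t^i=U_t^i-b_t^i$ is centered. Since $\sum_y\nabla_zP(y\mid x,z)=0$, we have $|b_t^i(\tilde A)|\le C|Z_t^i(\tilde A)-z^{k(i)}|$. Define the centered variable
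$$g_t^{ij}=w_j\langle\tilde U_t^i,\delta_{s_t^j}\rangle+w_i\langle\tilde U_t^j,\delta_{s_t^i}\rangle.$$
Taylor's formula gives $|d_t^{ij}-g_t^{ij}|\le CN^{-1}\big(|Z_t^i-z^{k(i)}|+|Z_t^j-z^{k(j)}|+N^{-1}\big)$. As $\hat b_t^i=\mathbb E[b_t^i(A')\mid\mathcal F_t]$, Lemma B.1 yields
$$\|b_t^i\|_q+\|\hat b_t^i\|_q\le C\varepsilon_t,\qquad\|d_t^e-g_t^e\|_q\le C\varepsilon_t/N.\tag{2}$$

## C Analysis of the Critical Window

Assume $T+\Lambda=O(N)$. Put $n_t=1+m_t$ and
$$\omega_t^2=\sum_{u<t}\theta^{2(t-u)}(\varepsilon_u+\varepsilon_t)^{1/4}+\frac{n_t^2}N.$$
Since $m_t^2-m_{t-1}^2\le2m_t$, we have $m_T^2\le2\Lambda$. The first part of $\omega_t^2$ sums over $t$ to $O(\Lambda N^{-1/8}+m_T)$. Hence
$$\sum_tn_t=O(N),\qquad\max_tn_t=O(\sqrt N),\qquad\omega_t^2\le Cn_t,\qquad\sum_t\omega_t^2=o(N).\tag{3}$$

A bar denotes a quantity computed from the shadows. Lemma A.1 and the decay of $R_h^k$ give $\|\bar M_t^i\|_q\le C\sqrt{m_t}/N$. Set
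$$M_t^i=\sum_{j\ne i}w_j\delta_{s_t^j}G_t^{ij},\qquad\bar Y_t=\sum_i\langle\bar U_t^i,\bar M_t^i\rangle.$$

**Lemma C.1 (Reduction to Independent Agents).** We have
$$\|M_t^i-\bar M_t^i\|_4+\|\hat M_t^i-\bar M_t^i\|_4\le C\omega_t/N,\tag{4}$$
$$\|S_t-\bar Y_t\|_2+\Big\|\sum_i\langle\tilde U_t^i,\hat M_t^i\rangle-\bar Y_t\Big\|_2\le C\omega_t/\sqrt N.\tag{5}$$

*Proof.* Let $\bar g_u^{ij}=w_j\langle\bar U_u^i,\delta_{\bar s_u^j}\rangle+w_i\langle\bar U_u^j,\delta_{\bar s_u^i}\rangle$ and $\bar G_t^e=\sigma_e^2\sum_{u<t}\theta^{t-u}\bar g_u^e$. By (2) and Lemma B.2, the centered variable $d_u^e-\bar g_u^e$ has $L^4$ norm at most $C\varepsilon_u^{1/4}/N$. Lemmas A.1 and A.4(ii) then give $\|G_t^e-\bar G_t^e\|_4\le C\omega_t/N$. Also
$$\|\delta_{s_t^j}-\delta_{\bar s_t^j}\|_8\,\|\bar G_t^e\|_8\le C\varepsilon_t^{1/8}\sqrt{m_t}/N\le C\omega_t/N.$$
So $M_t^i$ is within $C\omega_t/N$ of $\sum_{j\ne i}w_j\delta_{\bar s_t^j}\bar G_t^{ij}$ in $L^4$.

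Given shadow $i$, the terms of this sum are independent, and each has $L^4$ norm $O(\sqrt{m_t}/N^2)$. By Definition 2.3, their conditional means add up to $\bar M_t^i$, apart from one missing term of that size. Their fluctuation has norm $O(\sqrt{m_t}/N^{3/2})$. This proves the first bound in (4).

For the second, write
$$N(\hat M_t^i-\bar M_t^i)=\sum_{u<t}\theta^{t-u}\Big[\Sigma_{t-u}^k(\tilde U_u^i-\bar U_u^i)+R_{t-u}^k(\delta_{s_u^i}-\delta_{\bar s_u^i})+\Sigma_{t-u}^kb_u^i\Big].$$
The first sum is $O(\omega_t)$ in $L^4$ by Lemma A.1. The second is $O(\omega_t)$ by Cauchy–Schwarz and the decay of $R_h^k$. The third has norm at most $C\sum_{u<t}\theta^{t-u}\varepsilon_u$. This is $O(\omega_t)$ because $\sum_{h=1}^{t-1}\theta^h\le1+2m_t$ and $(\sum_u\theta^{t-u}\rho^u)^2\le C\sum_u\theta^{2(t-u)}\rho^u$.

Finally, $\sum_eg_t^eG_t^e=\sum_i\langle\tilde U_t^i,M_t^i\rangle$. By (2) and Lemmas A.3 and A.4(ii), this sum is within $C\omega_t/\sqrt N$ of $S_t$ in $L^2$. The differences $\langle\tilde U_t^i,M_t^i\rangle-\langle\bar U_t^i,\bar M_t^i\rangle$ are centered, conditionally independent across agents, and $O(\omega_t/N)$ in $L^2$. The same holds with $\hat M$ in place of $M$. This proves (5). ∎

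### C.1 Proof for Theorem 3.4

Since $v_N\le C\Lambda/N$, we may pass to a subsequence along which $v_N\to v$.

**Step 1: an upper bound for all tests.** The sum $\bar S=\sum_t\bar Y_t$ has variance $v_N$, and its law does not depend on $\lambda$. Grouped by agent, it has $N$ independent mean-zero terms, each of $L^4$ norm $O(N^{-1/2})$. By Lyapunov's theorem and the bounded second moments, $\bar S$ converges to $\mathcal N(0,v)$ in the $1$-Wasserstein distance. By (3) and (5), $\|S-\bar S\|_2\to0$ uniformly in $\lambda$.

A standard normal variable has integral at most $\Phi'(\Phi^{-1}(r))$ over an event of probability $r$. So, for any events $E_N$ of the record, the functions $Q_N(\lambda)=\mathbb P_\lambda(E_N)$ satisfy
$$|Q_N'|\le C,\qquad Q_N'\le\sqrt v\,\Phi'\big(\Phi^{-1}(Q_N)\big)+o(1).$$
By Arzelà–Ascoli they have uniform limit points. For any such $Q$, the function $\Phi^{-1}(Q)$ has derivative at most $\sqrt v$ almost everywhere on $\{0<Q<1\}$. Thus
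$$Q(1)\le\Phi\big(\Phi^{-1}(Q(0))+\sqrt v\big).$$
Maximizing $Q(1)-Q(0)$ gives $\limsup D_N\le2\Phi(\sqrt v/2)-1$. The case $Q(0)=0$ gives contiguity:
$$\mathbb P_0(E_N)\to0\quad\Longrightarrow\quad\mathbb P_1(E_N)\to0.\tag{6}$$
The theorem is proved if $v=0$, so assume $v>0$.

**Step 2: the statistic under re-sampling.** Write $\hat S=\sum_tY_t$, where
$$Y_t=\sum_i\langle\tilde U_t^i,\hat M_t^i\rangle+W_t,\qquad W_t=\sum_i\langle b_t^i-\hat b_t^i,\hat M_t^i\rangle.$$
Under $\mathbb P_0$, the graph $A_t$ is independent of $\mathcal F_t$ and of the earlier graphs. Hence the $W_t$ are orthogonal with mean zero. Flipping $A_t^{ij}$ changes $W_t$ by at most $C(|\hat M_t^i|+|\hat M_t^j|)/N$. Since $\|\hat M_t^i\|_4\le C\sqrt{n_t}/N$, the Efron–Stein inequality gives $\mathbb E_0W_t^2\le Cn_t/N^2$. With (3) and (5), we obtain
$$\mathbb E_0(\hat S-\bar S)^2\to0,\qquad\sum_t\mathbb E_0(Y_t-\bar Y_t)^2\to0.\tag{7}$$
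In particular, $\hat S\Rightarrow\mathcal N(0,v)$ under $\mathbb P_0$.

**Step 3: quadratic variation.** Let $V_t=\sum_i(\hat M_t^i)^\top J_{k(i)}(x_t^i)\hat M_t^i$. Its shadow version is $\bar V_t=\mathbb E[\bar Y_t^2\mid\mathcal H_t]$. By (4) and Lemma B.2, $\|V_t-\bar V_t\|_1\le C\omega_t\sqrt{n_t}/N$, which sums to $o(1)$. The sum $\sum_t\bar V_t$ has mean $v_N$ and consists of $N$ independent terms of $L^2$ norm $O(1/N)$. So both $\sum_t\bar V_t$ and $\sum_tV_t$ tend to $v$ in $L^1$, for every $\lambda$.

Moreover, by Lemma A.1 and (3),
$$\sum_t\mathbb E\big[\bar Y_t^4+V_t^2\big]\le C\sum_tn_t^2/N^2\to0.$$
It follows that $\max_t|\bar Y_t|\to0$ and $\sum_t\bar Y_t^2\to v$ in probability. By (7), the same holds for $Y_t$ under $\mathbb P_0$. The $Y_t$ are functions of the record, so by (6) it also holds under $\mathbb P_1$.

**Step 4: the drift under persistence.** Work under $\mathbb P_1$, and let $c_t=\mathbb E_1[Y_t\mid\mathcal F_t]$. We claim that
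$$\sum_t\mathbb E_1|c_t-V_t|\to0.\tag{8}$$
Put $\Psi(\tilde A)=\sum_i\langle b_t^i(\tilde A),\hat M_t^i\rangle$, so that $c_t=\mathbb E_1[\Psi(A_t)-\Psi(A')\mid\mathcal F_t]$. Order the edges and replace them one at a time:
$$\Psi(A_t)-\Psi(A')=\sum_e(A_t^e-A'^e)\,\partial_e\Psi.$$
Here $\partial_e\Psi$ is the effect of switching edge $e$ on, with earlier edges taken from $A_t$ and later edges from $A'$. It is a function of $\mathcal F_t$ and the other edges only. Lemma A.4(iii) therefore gives
$$c_t=\mathbb E_1\Big[\sum_eG_t^e\,\partial_e\Psi\;\Big|\;\mathcal F_t\Big].$$

The Jacobian of $z\mapsto\sum_yP(y\mid x,z)U_k(x,y)$ at $z^k$ is $J_k(x)$. Lemma B.1 applies to the hybrid graphs. Hence
$$\partial_{ij}\Psi=w_j(\hat M_t^i)^\top J_{k(i)}(x_t^i)\delta_{s_t^j}+w_i(\hat M_t^j)^\top J_{k(j)}(x_t^j)\delta_{s_t^i}$$
up to an error of $L^2$ norm $O(\varepsilon_t\sqrt{n_t}/N^2)$. Summing against $G_t^e$ gives $\sum_i(\hat M_t^i)^\top J_{k(i)}(x_t^i)M_t^i$, with $L^1$ error $O(\varepsilon_tn_t/N)$. Replacing $M$ by $\hat M$ gives $V_t$, with further error $O(\omega_t\sqrt{n_t}/N)$. Both errors sum to $o(1)$ by (3), which proves (8).

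**Step 5: conclusion.** By (8) and Step 3, $\sum_tc_t\to v$ and $\sum_tc_t^2\to0$ in $\mathbb P_1$-probability. The martingale differences $Y_t-c_t$ therefore have maximum tending to $0$ and sum of squares tending to $v$. By (2), $\|W_t\|_2\le C\varepsilon_t\sqrt{n_t}$, so
$$\sum_t\mathbb E_1(Y_t-c_t)^2\le\sum_t\mathbb E_1Y_t^2\le C\sum_t(N^{-1}+\varepsilon_t^2)\,n_t=O(1).$$
Lemma A.2 gives $\hat S\Rightarrow\mathcal N(v,v)$ under $\mathbb P_1$. The event $\{\hat S>v/2\}$ thus attains the bound of Step 1. ∎

### C.2 Proof for Corollary 3.5

For a mean-field agent, $N\bar M_t=\Sigma_\infty^kH_{t-1}+O(1)$, where $H_n=\sum_{u\le n}\theta^{t-u}\bar U_u$. We have $\mathbb E^kH_{t-1}H_{t-1}^\top=m_tJ_k$.

Write $H_{t-1}H_{t-1}^\top$ as the sum over $n<t$ of the increments $H_nH_n^\top-H_{n-1}H_{n-1}^\top$. Each has $L^1$ norm $O(1+\sqrt{m_t})$. The mean of $J_k(\bar x_t)-J_k$, given the path through $\bar y_n$, is $O(\rho^{t-n})$. So replacing $J_k(\bar x_t)$ by $J_k$ in $\mathbb E^k[N^2\bar M_t^\top J_k(\bar x_t)\bar M_t]$ costs $O(1+\sqrt{m_t})$, and
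$$Nv_N=\kappa^2\Lambda+O\big(T+\sqrt{T\Lambda}\big).$$

Pass to a subsequence along which $\Lambda/N\to c\in[0,\infty]$. If $c=0$, then $T=o(N)$ and Theorem 3.1 applies. If $0<c<\infty$, then $T\to\infty$, and $\theta\to1$ forces $\Lambda/T\to\infty$. Thus $v_N\to\kappa^2c$ and Theorem 3.4 applies.

If $c=\infty$, fix $c'<\infty$ and cut the record at the first horizon where $\Lambda\ge c'N$. The overshoot is $O(\sqrt N)$, because $m_T^2\le2\Lambda$. Since $D_N$ is nondecreasing in $T$, we get $\liminf D_N\ge2\Phi(\kappa\sqrt{c'}/2)-1$. Let $c'\to\infty$. ∎

## D Analysis of Degree-Blind Games

**Lemma D.1 (Operator Norm).** If a matrix has at most $N$ rows and columns, and its entries in some order are uniformly bounded martingale differences, then its operator norm is $O(\sqrt N)$ in every $L^q$.

*Proof.* By Azuma's inequality, its bilinear form at two fixed unit vectors is sub-Gaussian with a bounded parameter. The operator norm is at most twice the maximum of this form over $\frac14$-nets of the two spheres, each of size at most $9^N$. Take a union bound. ∎

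### D.1 Proof for Theorem 3.6, Part 1

We may assume $T\le N$, so that $\sum_{t\le T}\varepsilon_t^2\le C$ and $t\varepsilon_t^2\le C$. Let $\tilde G_t$ be the symmetric matrix with zero diagonal and entries $\tilde G_t^e=\sigma_e^2\sum_{u<t}\theta^{t-u}g_u^e$. By (2) and Lemmas A.1 and A.4(ii), each term of $S_t$ is within $C/N^2$ of $g_t^e\tilde G_t^e$ in $L^2$. Lemma A.3 gives
$$\Big\|S_t-\sum_eg_t^e\tilde G_t^e\Big\|_2\le CN^{-1/2}.\tag{9}$$

Since $\kappa=0$ and the $\mu^k$ have full support, $\langle\tilde U_t^i,\mu^l\rangle=0$ almost surely for every $l$. We may therefore replace each $\delta_{s_t^j}$ by $\eta_t^j$ in $g_t^e$. Conditional independence across agents gives
$$\mathbb E\Big(\sum_eg_t^e\tilde G_t^e\Big)^2=\mathbb E\sum_i\Big\langle\tilde U_t^i,\sum_jw_j\tilde G_t^{ij}\eta_t^j\Big\rangle^2\le\frac CN\,\mathbb E\|\tilde G_t\|_{\rm op}^2.\tag{10}$$

For $s\in\mathcal S$, regard $\tilde U(s)=(\tilde U_u^i(s))$ and $\eta(s)=(\eta_u^i(s))$ as $N\times T$ matrices. Rescaling the $K^2$ blocks and deleting the diagonal cost only constant factors, so
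$$\|\tilde G_t\|_{\rm op}\le\frac CN\sum_s\|\tilde U(s)\|_{\rm op}\,\|\eta(s)\|_{\rm op}.$$
The first factor is $O(\sqrt N)$ in $L^4$ by Lemma D.1.

For the second, unroll (1). On each population, $\eta(s)$ is a sum of time shifts of the coordinate matrices of $\xi$, of $\zeta$ and of the single column $\eta_1$. A shift by $h$ has coefficient $O(\rho^h)$. The matrices of $\xi$ satisfy Lemma D.1. Those of $\zeta$ and $\eta_1$ have Frobenius norm $O(\sqrt N)$ in $L^4$, by Lemma B.1 and $\sum_t\varepsilon_t^2\le C$. So the second factor is also $O(\sqrt N)$ in $L^4$.

Thus $\mathbb E\|\tilde G_t\|_{\rm op}^2\le C$. By (9) and (10), $\|S\|_2^2\le CT/N$, and Lemma A.4(i) finishes the proof. ∎

### D.2 Proof for Theorem 3.6, Part 2

**The statistic.** Let $f\in\mathbb R^{\mathcal S}$ be an eigenvector of $J_k$ with eigenvalue $\vartheta>0$. It is orthogonal to $\mu^k$, so it is not constant. The supports of the laws $\Gamma_k\delta_s$ cover $\mathcal S$, and they intersect pairwise because $\beta<1$. Hence $f$ is nonconstant on one of them, and
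$$c_0:=\vartheta\,\mathbb E^k\operatorname{Var}\big(f(\bar s_2)\mid\bar s_1\big)>0.$$

Choose disjoint subsets $I,I'$ of population $k$, each of size $\lfloor N_k/2\rfloor$, and let $w$ be the common weight of their agents. For $i\in I$ and $j\in I'$, put
$$\varphi_t^i=\langle f,U_t^i\rangle,\qquad\psi_t^j=\langle f,\delta_{s_t^j}-\Gamma_k\delta_{s_{t-1}^j}\rangle.$$
Split $\varphi=\tilde\varphi+\varphi^\circ$ according to $U=\tilde U+b$. Split $\psi_t=\tilde\psi_t+\psi_t^\circ$ according to $\xi_t+\zeta_{t-1}$ in (1).

Let $\mathsf P$ be the orthogonal projection of $\mathbb R^I$ onto zero-sum vectors, and let $n=\lfloor T/4\rfloor$. Define
$$B=\sum_{t=n+1}^{2n}\mathsf P\varphi_t\psi_t^\top,\qquad B'=\sum_{t=3n+1}^{4n}\mathsf P\varphi_t\psi_t^\top.$$
The test uses the Frobenius product $\langle B,B'\rangle/n^2$.

**Reduction to stationarity.** Run two copies of the game on the same graphs, and couple each agent's next states maximally. The largest disagreement probability among the agents contracts by $\beta+p_\mu$ per step. So after $h$ steps the state vectors agree, except with probability at most $N\rho^h$.

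Let $\mathcal E$ be generated by the graph $A$ in the frozen model, and let it be trivial in GGR-S. At a total variation cost $O(N\rho^n)=o(1)$, we may take the two windows to be independent and stationary given $\mathcal E$. Letting $t\to\infty$ in Appendix B shows that its estimates apply with $\varepsilon_t=N^{-1/2}$. In particular, $|\varphi^\circ|$ and $|\psi^\circ|$ are bounded in every $L^q$.

**The signal.** Let $\Theta=\mathbb E[\mathsf P\varphi_t\psi_t^\top\mid\mathcal E]$. Under GGR-S, the stationary law is unique and hence invariant under permutations of $I$. Therefore $\Theta=0$.

For the frozen graph, put $J_k(s)=\sum_a\pi^k(a\mid s)J_k(s,a)$. The mean of $\varphi_t^i$, given the graph and the history before the actions of step $t$, is a smooth function of $(s_t^i,Z_t^i)$. Its gradient in $z$ at $z^k$ is $J_k(s_t^i)f$. Expand this function in the contribution $wA^{ij}\delta_{s_t^j}$ of agent $j$ to $Z_t^i$. Given $A$ and the states at step $t-1$, the zeroth-order term is independent of the mean-zero variable $\tilde\psi_t^j$. Up to errors of $L^1$ norm $O(N^{-3/2})$, we get
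$$\mathbb E[\varphi_t^i\tilde\psi_t^j\mid A]\approx wA^{ij}\,\mathbb E\big[f^\top J_k(s_t^i)\delta_{s_t^j}\,\psi_t^j\mid A\big]\approx c_0wA^{ij}.$$
The last step replaces agents $i$ and $j$ by their shadows, which are independent of each other and of $A$.

Restrict $A$ to $I\times I'$. The matrix $\mathsf PA$ has bounded entries. It has operator norm $O_P(\sqrt N)$ by Lemma D.1, since $\mathsf P$ removes the mean of $A$. Thus $\langle\mathsf PA,\mathbb E[\varphi^\circ(\psi^\circ)^\top\mid A]\rangle=O_P(\sqrt N)$, and
$$\langle\mathsf PA,\Theta\rangle=c_0w\|\mathsf PA\|_F^2+O_P(\sqrt N).$$
Since $\|\mathsf PA\|_F^2=(1+o_P(1))\,\sigma_{kk}^2|I|^2$, there is a constant $c_1>0$ such that $\|\Theta\|_F\ge c_1$ with probability tending to one.

**The noise.** In either model, let $\Xi$ be the covariance operator of $B$ given $\mathcal E$. We show that $\|\Xi\|_F=O_P(nN)$. The projection $\mathsf P$ can only reduce this norm. The Frobenius norm is monotone on positive semidefinite operators, and $\operatorname{Cov}(Y+Y')\preceq2\operatorname{Cov}Y+2\operatorname{Cov}Y'$. So it suffices to treat $\sum_t\tilde\varphi_t\psi_t^\top$ and $\sum_t\varphi_t^\circ\psi_t^\top$ separately.

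Let a prime denote a conditionally independent copy. For a random matrix $Y$,
$$\|\mathbb E[Y\otimes Y\mid\mathcal E]\|_F^2=\mathbb E[\langle Y,Y'\rangle^2\mid\mathcal E].$$
The coordinates of $\tilde\varphi$ are bounded, and conditionally independent with mean zero. The same is true of $\tilde\psi$. With the bound on $|\psi^\circ|$, this shows that $\langle\tilde\varphi,\tilde\varphi'\rangle$ and $\langle\psi,\psi'\rangle$ are $O(\sqrt N)$ in $L^4$. Also $\langle\varphi^\circ,\varphi^{\circ\prime}\rangle$ is $O(1)$ in $L^4$. The second-moment operators of $\tilde\varphi\psi^\top$ and $\varphi^\circ\psi^\top$ therefore have Frobenius norms $O_P(N)$ and $O_P(\sqrt N)$, respectively.

The matrices $\tilde\varphi_t\psi_t^\top$ are martingale differences, so their sum contributes $O_P(nN)$. The lag-$h$ covariance of $\varphi_t^\circ\psi_t^\top$ has norm $O_P(\sqrt N)$ uniformly in $h$, by Cauchy–Schwarz. It also has norm at most $CN^3\rho^h$, by the mixing bound. That sum contributes $O_P(n\sqrt N\log N)$, which proves the claim.

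**Conclusion.** Given $\mathcal E$, the product $\langle B-n\Theta,B'-n\Theta\rangle$ has second moment $\|\Xi\|_F^2$. The product $\langle\Theta,B-n\Theta\rangle$ has second moment at most $\|\Xi\|_F\|\Theta\|_F^2$. Hence
$$\frac{\langle B,B'\rangle}{n^2}=\|\Theta\|_F^2+\|\Theta\|_F\,O_P\big(\sqrt{N/n}\big)+O_P(N/n).$$
Since $n/N\to\infty$, the event $\{\langle B,B'\rangle>c_1^2n^2/2\}$ has probability tending to $0$ under GGR-S and to $1$ on the frozen graph. ∎
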